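\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\m}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bT}{\boldsymbol{T}}

\begin{document}

\title{On Progressive Compression of Random Directed Graphs: A Sharp Factor of $1+1/\sqrt2$ for Independent Edges and Edge-Type Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local distortion measure of Bustin and Shayevitz bounds the number of wrong outgoing edges and wrong incoming edges at every vertex of a directed graph. We ask whether compression under this measure can be progressive, so that one bit stream, cut at different lengths, is optimal at every distortion level. For independent edges and Hamming distortion this is possible. We show that for local distortion it is not, and we determine the worst-case loss. Consider a graph on $n$ vertices that either has independent edges or is uniform over an edge-type class, and fix an excess-distortion probability in $(0,1)$. There is always a single stream that serves each level with at most $1+1/\sqrt2\approx1.707$ times the optimal number of bits, plus $o(n^2)$. No smaller factor works for all such sources and all numbers of levels, even among edge-type classes with a restriction graph. For two levels we find the whole tradeoff between the two factors. The best common factor is then $4/3$, and insisting on an optimal first description can cost a factor arbitrarily close to $2$ at the second level.
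\end{abstract}

\section{Introduction}\label{sec:intro}

A lossy description is often needed at more than one fidelity. A user may look at a coarse version of an object first and ask for a better one later. One would then like to append bits to the description already sent, and to end with no more bits than a fresh description would take. A source for which this is possible is called \emph{successively refinable}. The notion goes back to Koshelev~\cite{koshelev} and to Equitz and Cover~\cite{equitz}, and the achievable rates for memoryless sources were characterized by Rimoldi~\cite{rimoldi}. Independent bits under Hamming distortion are a basic example of a refinable source.

For graphs, Bustin and Shayevitz~\cite{bs2017,bs} argued that Hamming distortion is the wrong criterion, since it allows the neighborhoods of some vertices to be destroyed. They proposed to bound the errors at every vertex, in both directions. They then developed a method of types for graphs with given degrees, and used it to bound the resulting rate-distortion function. Their work concerns one distortion level at a time. Here we ask what becomes of successive refinement under their measure.

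Failures of refinability are known in other settings. Equitz and Cover~\cite{equitz} gave a ternary example. Lastras and Berger~\cite{lastras} showed that under squared error the loss is at most half a bit per sample. Closest to our setting, Nayak, Tuncel, G\"und\"uz and Erkip~\cite{nayak} studied vector sources with a separate distortion constraint on each component, and found that correlated components need not be refinable. For random graphs with independent edges and Hamming distortion, the rate-distortion function is given by reverse water-filling~\cite{wafula}. Nested solutions that are nearly optimal at every stage are also studied in combinatorial optimization, where randomized doubling yields the factor $e$ for many problems~\cite{chrobak,lin}.

In our problem the edges may be independent and the letter distortion is Hamming, so neither of these is the obstruction. The obstruction is that every edge is charged to two vertices. At a coarse level only the vertices with the most uncertain neighborhoods need attention, and it is best to describe their cheapest edges. At a finer level more vertices need attention, and it is better to describe edges that serve two of them at once. The edges described first may then be of no use.

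We measure the loss by the ratio between the length of the prefix that serves a level and the optimal length for that level alone. Our sources are graphs with independent edges and uniformly random members of edge-type classes, and we allow a fixed excess-distortion probability. Up to additive terms of order $o(n^2)$, we prove that the worst-case ratio over all these sources and all numbers of levels is
\begin{equation}
\alpha^\star=1+\frac1{\sqrt2}
\end{equation}
(Theorem~\ref{thm:main}). For two levels, we prove that factors $\alpha_1\ge1$ at the coarse level and $\alpha_2\in[1,2]$ at the fine level can be guaranteed if and only if $4\alpha_1(\alpha_2-1)\ge\alpha_2^2$ (Theorem~\ref{thm:two}). The lower bounds use edge-types with a restriction graph.

The upper bound is a duality argument governed by one function of one variable. This style of proof is familiar from online matching. The number $1/\alpha^\star=2-\sqrt2$ also appears there, as the competitive ratio of water-filling in the fully online model~\cite{huang}. In our problem all levels are known in advance and the costs are convex, and we know of no reduction between the two.

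\subsection{Paper Structure}
Section~\ref{sec:setting} sets up the problem and Section~\ref{sec:known} lists the known results that we use. Section~\ref{sec:chains} translates codes into nested solutions of a convex program. Section~\ref{sec:upper} shows that good nested solutions always exist, and Section~\ref{sec:lower} constructs the hard edge-types. The main theorems are assembled in Section~\ref{sec:main}, and Section~\ref{sec:summary} is a summary. Two technical proofs are deferred to the appendix.

\subsection{Notation}
Graphs are directed, have vertex set $[n]$, and may have self loops. We identify a graph with its adjacency matrix. A \emph{cell} is a position $e=(i,j)$, and a \emph{line} is a row or a column, so each cell lies on exactly two lines. The vectors of row sums and column sums of $\m G$ are $\br_{\m G}$ and $\bc_{\m G}$, and $\oplus$ is the cell-wise XOR. We write $\m F\sim\{p_{ij}\}$ for a random graph with independent edges of probabilities $p_{ij}$. Logarithms, entropies and divergences are in base $2$, $H_b$ is the binary entropy function, and $x^+=\max\{x,0\}$.

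\subsection{Main Definition - Progressive Code}
The \emph{local distortion} of~\cite{bs} is
\begin{equation}
d(\m G,\m H)=\frac1n\max\bigl\{\|\br_{\m G\oplus\m H}\|_\infty,\ \|\bc_{\m G\oplus\m H}\|_\infty\bigr\}.
\end{equation}
Throughout the paper $\eps\in(0,1)$ is fixed.

\begin{dfn}\label{dfn:code}
Let $\m X$ be a random graph and let $1\ge d_1>\dots>d_K\ge0$ be distortion levels. A \emph{progressive code} with lengths $\ell_1\le\dots\le\ell_K$ consists of an encoder, which maps graphs to strings of $\ell_K$ bits, and $K$ decoders. Decoder $k$ maps the first $\ell_k$ bits of the string to a graph $\m H_k$. We require that
\begin{equation}
\Pr\bigl(d(\m X,\m H_k)>d_k\text{ for some }k\bigr)\le\eps .
\end{equation}
\end{dfn}
The distortion is always a multiple of $1/n$. Hence a code with $K=n+1$ can serve all distortion levels at once.

\section{Progressive Compression - Problem Setting}\label{sec:setting}

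An \emph{edge-type} $T=(\br,\bc,\m W)$ consists of two degree vectors and a restriction graph. Its \emph{class} $\bT(\br,\bc,\m W)$ is the set of subgraphs of $\m W$ with out-degrees $\br$ and in-degrees $\bc$~\cite{bs}. We consider only non-empty classes. The \emph{maximum entropy random graph} $\m F_T\sim\{p_{ij}\}$ maximizes $\sum H_b(p_{ij})$ among the matrices with entries in $[0,1]$ that vanish outside $\m W$ and have line sums $\br,\bc$.

\begin{dfn}\label{dfn:source}
A \emph{source} with \emph{parameters} $\{p_{ij}\}$ is either a random graph $\m F\sim\{p_{ij}\}$, or a uniformly random member of the class of an edge-type $T$ with $\m F_T\sim\{p_{ij}\}$.
\end{dfn}

Our benchmark is the probabilistic rate-distortion function of~\cite{bs}, which we apply to both kinds of source:
\begin{equation}
R_n^{\m X}(d,\eps)=\min\Bigl\{\frac{\log|\mathfrak F|}{n^2}:\ \Pr\Bigl(\min_{\m H\in\mathfrak F}d(\m X,\m H)>d\Bigr)\le\eps\Bigr\}.
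\end{equation}
Every progressive code has $\ell_k\ge n^2R_n^{\m X}(d_k,\eps)$. For $K=1$ the least possible length is $\lceil n^2R_n^{\m X}(d_1,\eps)\rceil$.

\begin{dfn}\label{dfn:factors}
Let $\alpha_1,\dots,\alpha_K\ge1$. These factors are \emph{attainable} if there is a sequence $\delta_n\to0$ such that, for all large $n$, every source $\m X$ on $[n]$ and every choice of $K$ levels admit a progressive code with
\begin{equation}
\ell_k/n^2\le\alpha_kR_n^{\m X}(d_k,\eps)+\delta_n\qquad\text{for all }k .
\end{equation}
The factors \emph{fail on edge-types} if there are fixed levels $d_1>\dots>d_K$, a constant $\delta>0$, and edge-types $T_n$ on $[n]$ for infinitely many $n$, with the following property. Whether $\m X$ is $\m F_{T_n}$ or is uniform on the class of $T_n$, every progressive code has
\begin{equation}
\ell_k/n^2\ge\alpha_kR_n^{\m X}(d_k,\eps)+\delta\qquad\text{for some }k .
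\end{equation}
\end{dfn}

\section{Relevant Results from the Literature}\label{sec:known}

The first result relates the two kinds of source.

\begin{thm}[Barvinok~\cite{barvinok}]\label{thm:barvinok}
There is a universal constant $\gamma$ such that, for every edge-type $T$ on $[n]$, the random graph $\m F_T$ gives the same probability to all members of the class of $T$, and lies in this class with probability at least $2^{-\gamma n\log n}$.
\end{thm}
This combines Theorem~2.1, Lemma~2.3 and Theorem~2.5 in the arXiv version of~\cite{barvinok}. The last two assume that no cell of $\m W$ is constant over the class. As noted in~\cite{bs}, such cells can be removed from $\m W$ first, with the degrees adjusted.

\begin{thm}[Marton~\cite{marton}]\label{thm:marton}
Let $P$ be a product law and $Q$ any law on $\{0,1\}^N$. There is a coupling of $P$ and $Q$ whose expected Hamming distance is at most $\sqrt{N D(Q\|P)\ln 2/2}$.
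\end{thm}

We use the minimax theorem~\cite{sion} for continuous convex-concave functions on convex domains, one of which is compact. We also use the inequality $|H_b(p)-H_b(q)|\le H_b(|p-q|)$. By concavity it gives, for $n\times n$ matrices with entries in $[0,1]$ and for $\eta\le1/2$,
\begin{equation}\label{eq:cont}
\sum_e|p_e-q_e|\le\eta n^2\quad\Longrightarrow\quad\sum_e|H_b(p_e)-H_b(q_e)|\le n^2H_b(\eta).
\end{equation}

\section{Chains of Allocations}\label{sec:chains}

Fix the parameters of a source and put $\bar p_e=\min\{p_e,1-p_e\}$. For independent edges, this is the probability of error in cell $e$ when nothing is sent. An allocation specifies how much of it is to be removed.

\begin{dfn}\label{dfn:alloc}
An \emph{allocation for level $d$} is a matrix $y$ with $0\le y_e\le\bar p_e$ such that every line sum of $\bar p-y$ is at most $dn$. Its \emph{cost} is
\begin{equation}
\Psi(y)=\sum_e\psi_e(y_e),\qquad \psi_e(x)=H_b(\bar p_e)-H_b(\bar p_e-x).
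\end{equation}
The least cost at level $d$ is denoted by $C(d)$. A \emph{chain} for the levels $d_1>\dots>d_K$ is a sequence $y^1\le\dots\le y^K$, ordered cell-wise, in which $y^k$ is an allocation for level $d_k$.
\end{dfn}

Each $\psi_e$ is continuous, convex and nondecreasing on $[0,\bar p_e]$, and $\psi_e(0)=0$. The chains form a compact convex set. It is non-empty, since we may take $y^k=\bar p$ for all $k$.

The next statement is the analogue of Rimoldi's characterization~\cite{rimoldi}. Its proof uses standard techniques. What matters for us is that the error is uniform in the source and in the number of levels.

\begin{thm}\label{thm:coding}
There is a sequence $\Delta_n=O(n^{7/4}\log n)$, depending only on $\eps$, such that the following holds for all $n\ge n_0(\eps)$, all sources on $[n]$, all $K$ and all levels $d_1>\dots>d_K$.
\begin{enumerate}
\item For every progressive code there is a chain with $\Psi(y^k)\le\ell_k+\Delta_n$ for all $k$.
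\item For every chain there is a progressive code with $\ell_k\le\Psi(y^k)+\Delta_n$ for all $k$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:coding}.
\end{IEEEproof}
The case $K=1$ gives
\begin{equation}\label{eq:single}
\bigl|n^2R_n^{\m X}(d,\eps)-C(d)\bigr|\le\Delta_n+1 .
\end{equation}

\begin{rem}
Suppose that only the total sum of $\bar p-y$ were constrained, as it is for Hamming distortion. The optimum would be the reverse water-filling solution $\bar p_e-y_e=\min\{\bar p_e,\theta\}$, with $\theta$ monotone in $d$, so the optimal allocations would form a chain. The same holds if only rows are constrained, with one water level per row, and likewise for columns. The cell-wise maximum of the row solution and the column solution is a chain with $\Psi(y^k)\le2C(d_k)$. The worst-case factor therefore lies between $1$ and $2$.
\end{rem}

\section{Nearly Optimal Chains}\label{sec:upper}

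Put
\begin{equation}
\kappa=\sqrt2-1,\qquad\beta=1-\kappa=2-\sqrt2=1/\alpha^\star .
\end{equation}
Both the upper bound and the lower bound are built on the map
\begin{equation}\label{eq:sigma}
\sigma(t)=\frac{t^2-\kappa^2}{2t},\qquad t\in[\kappa,1].
\end{equation}
Since $1-\kappa^2=2\kappa$, it is an increasing bijection from $[\kappa,1]$ onto $[0,\kappa]$. Direct calculation gives
\begin{equation}\label{eq:sigmaprop}
\sigma'(t)=1-\frac{\sigma(t)}t\in\Bigl[\frac12,1\Bigr],\qquad\frac{\sigma(t)}t\le\kappa .
\end{equation}

\subsection{A Function of One Variable}

\begin{lem}\label{lem:phi}
There is a continuous function $\phi:[0,1]\to(0,1]$ with $\int_0^1\phi=\beta$ such that
\begin{equation}\label{eq:phi}
\Bigl(1-\frac st\Bigr)\phi(s)+\phi(t)\le1\qquad\text{for all }0<s\le t\le1 .
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $r(s)=s+\sqrt{s^2+\kappa^2}$. On $[0,\kappa]$ this is the inverse of $\sigma$. Define
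\begin{equation}
\phi(s)=\frac{r(s)}{\sqrt2}\ \text{ for }s\le\kappa,\qquad
\phi(t)=1-\frac{t^2+\kappa^2}{2\sqrt2\,t}\ \text{ for }t\ge\kappa .
\end{equation}
Both formulas give $1/\sqrt2$ at $\kappa$. The first is increasing, and the second decreases to $\phi(1)=\beta$. Hence $0<\phi\le1/\sqrt2$, and $\phi(s)\le r(s)/\sqrt2$ on all of $[0,1]$. With $r=r(s)$ we have $2sr=r^2-\kappa^2$, so
\begin{equation}\label{eq:square}
2(t-s)r=t^2+\kappa^2-(t-r)^2\le t^2+\kappa^2 .
\end{equation}
Dividing by $2\sqrt2\,t$ proves \eqref{eq:phi} for $t\ge\kappa$. For $t<\kappa$, the left side of \eqref{eq:phi} only grows when $t$ is replaced by $\kappa$.

Equality holds in \eqref{eq:square} when $s=\sigma(t)$. By \eqref{eq:sigmaprop} this means that $\sigma'(t)\phi(\sigma(t))+\phi(t)=1$ on $[\kappa,1]$. Integrating over $[\kappa,1]$ gives $\int_0^1\phi=1-\kappa$.
\end{IEEEproof}

\subsection{Spreading the Multipliers}

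We will turn Lagrange multipliers for the chain problem into multipliers for the separate levels. The next lemma does this for one line at a time, in a way that is compatible with every other line.

\begin{lem}\label{lem:spread}
Fix $\Lambda_1>\dots>\Lambda_K>\Lambda_{K+1}=0$. To every sequence $M$ with $M^1\ge\dots\ge M^K\ge M^{K+1}=0$ one can assign a bounded measurable function $g_M\ge0$ on $(0,\Lambda_1]$ so that
\begin{equation}\label{eq:A}
\int_0^{\Lambda_k}g_M\ge\beta M^k\qquad\text{for all }k,
\end{equation}
and so that, for any two such sequences $M,\tilde M$ and any $w\ge0$,
\begin{equation}\label{eq:B}
\int_0^{\Lambda_1}\bigl(g_M+g_{\tilde M}-w\bigr)^+\le\beta\max_{1\le k\le K+1}\bigl(M^k+\tilde M^k-w\Lambda_k\bigr).
\end{equation}
\end{lem}
\begin{IEEEproof}
For $k\le K$ let $\phi_k(s)=\phi(s/\Lambda_k)/\Lambda_k$ if $s\le\Lambda_k$, and $\phi_k(s)=0$ otherwise. Then $\int\phi_k=\beta$. Start from $g^{K+1}=0$, and for $k=K,\dots,1$ put
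\begin{equation}
g^k=\max\{g^{k+1},a_k\phi_k\},\qquad\text{with }a_k\ge0\text{ chosen so that }\int g^k=\beta M^k .
\end{equation}
Such an $a_k$ exists, because the integral is continuous in $a_k$, equals $\beta M^{k+1}$ at $a_k=0$, and is unbounded. Let $g_M=g^1$. Since $g_M\ge g^k$ and $g^k$ vanishes beyond $\Lambda_k$, we have \eqref{eq:A}.

For $P\ge0$ define the envelope $E_{M,P}=\max_{k\le K}(M^k-P)^+\phi_k$. We claim that
\begin{equation}\label{eq:excess}
\int(g^k-E_{M,P})^+\le\beta P\qquad\text{for all }k .
\end{equation}
This is clear for $k=K+1$, and we proceed by downward induction. If $a_k\le(M^k-P)^+$, then $a_k\phi_k\le E_{M,P}$, so the integrand is the same as for $k+1$. Otherwise both $g^k$ and $E_{M,P}$ are at least $(M^k-P)^+\phi_k$, and
\begin{equation*}
\int(g^k-E_{M,P})^+=\int g^k-\int\min\{g^k,E_{M,P}\}\le\beta M^k-\beta(M^k-P)^+\le\beta P .
\end{equation*}

Now let $\Pi$ be the maximum in \eqref{eq:B}, so that $0\le\Pi\le M^1+\tilde M^1$. Join the points $(M^k,\tilde M^k)$, for $k=K+1,\dots,1$, by straight segments. This path starts at the origin and is nondecreasing in both coordinates. Let $(P,\tilde P)$ be its point with $P+\tilde P=\Pi$. Each $(M^k,\tilde M^k)$ is either at least this point in both coordinates or at most this point in both. Therefore
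\begin{equation}\label{eq:trunc}
(M^k-P)^++(\tilde M^k-\tilde P)^+=(M^k+\tilde M^k-\Pi)^+\le w\Lambda_k\qquad\text{for all }k.
\end{equation}

We show that $E_{M,P}+E_{\tilde M,\tilde P}\le w$ everywhere. By symmetry it suffices to take $k\le l$ and prove that $a\phi_k+b\phi_l\le w$, where $a=(M^k-P)^+$ and $b=(\tilde M^l-\tilde P)^+$. Since $\tilde M^l\le\tilde M^k$, \eqref{eq:trunc} gives
\begin{equation*}
a+b\le w\Lambda_k,\qquad b'\triangleq b/\Lambda_l\le w .
\end{equation*}
At a point $x>\Lambda_l$ we have $a\phi_k(x)+b\phi_l(x)\le a/\Lambda_k\le w$. At a point $x\le\Lambda_l$, put $s=x/\Lambda_k$ and $t=x/\Lambda_l$. Then $a/\Lambda_k\le w-b's/t$, and Lemma~\ref{lem:phi} gives
\begin{equation*}
a\phi_k(x)+b\phi_l(x)\le(w-b')\phi(s)+b'\Bigl[\Bigl(1-\frac st\Bigr)\phi(s)+\phi(t)\Bigr]\le w .
\end{equation*}
It follows that
\begin{equation*}
(g_M+g_{\tilde M}-w)^+\le(g_M-E_{M,P})^++(g_{\tilde M}-E_{\tilde M,\tilde P})^+ .
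\end{equation*}
By \eqref{eq:excess}, the integral of the right side is at most $\beta(P+\tilde P)=\beta\Pi$.
\end{IEEEproof}

\subsection{Existence of a Good Chain}

\begin{thm}\label{thm:chain}
For all parameters $\{p_{ij}\}$ and all levels $d_1>\dots>d_K$ there is a chain with $\Psi(y^k)\le\alpha^\star C(d_k)$ for every $k$.
\end{thm}
\begin{IEEEproof}
By the minimax theorem,
\begin{equation*}
\min_{\text{chains}}\max_k\bigl(\Psi(y^k)-\alpha^\star C(d_k)\bigr)=\max_\lambda\min_{\text{chains}}\sum_k\lambda_k\bigl(\Psi(y^k)-\alpha^\star C(d_k)\bigr),
\end{equation*}
where $\lambda$ ranges over probability vectors. The inner minimum on the right is continuous in $\lambda$. It is therefore enough to prove, for positive $\lambda_1,\dots,\lambda_K$, that
\begin{equation}\label{eq:goal}
\beta\min_{\text{chains}}\sum_k\lambda_k\Psi(y^k)\le\sum_k\lambda_kC(d_k).
\end{equation}
Put $\Lambda_k=\sum_{j\ge k}\lambda_j$. The \emph{demand} of a line $v$ at level $d_k$ is
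\begin{equation*}
D_v^k=\Bigl(\sum_{e\in v}\bar p_e-d_kn\Bigr)^+ ,
\end{equation*}
and we set $D_v^0=0$. The demands are nondecreasing in $k$, and the line constraints read $\sum_{e\in v}y_e^k\ge D_v^k$. By the minimax theorem again, the minimum in \eqref{eq:goal} equals $\sup_{\mu\ge0}G(\mu)$, where
\begin{equation}\label{eq:dual}
G(\mu)=\min_{0\le y^1\le\dots\le y^K\le\bar p}\ \sum_k\Bigl[\lambda_k\Psi(y^k)+\sum_v\mu_v^k\Bigl(D_v^k-\sum_{e\in v}y_e^k\Bigr)\Bigr].
\end{equation}
Fix $\mu\ge0$ and let $M_v^k=\sum_{j\ge k}\mu_v^j$. Below, $u$ and $u'$ denote the two lines through a cell $e$. Put
\begin{equation*}
\Pi_e(w)=\max_{1\le k\le K+1}\bigl(M_u^k+M_{u'}^k-w\Lambda_k\bigr).
\end{equation*}

We first bound $G(\mu)$ from above. For $x\in(0,\bar p_e)$ let $k(x)$ be the least index that attains $\Pi_e(\psi_e'(x))$. In \eqref{eq:dual}, take $y_e^k$ to be the Lebesgue measure of $\{x:k(x)\le k\}$. Since $\psi_e'$ is nondecreasing, $\psi_e(y_e^k)\le\int_{\{k(x)\le k\}}\psi_e'(x)\,dx$. Hence
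\begin{equation*}
\sum_k\bigl[(\mu_u^k+\mu_{u'}^k)y_e^k-\lambda_k\psi_e(y_e^k)\bigr]\ge\int_0^{\bar p_e}\bigl(M_u^{k(x)}+M_{u'}^{k(x)}-\Lambda_{k(x)}\psi_e'(x)\bigr)\,dx ,
\end{equation*}
and so
\begin{equation}\label{eq:Gbound}
G(\mu)\le\sum_{v,k}\mu_v^kD_v^k-\sum_e\int_0^{\bar p_e}\Pi_e(\psi_e'(x))\,dx .
\end{equation}

Next we bound the costs $C(d_k)$ from below. Let $g_v$ be the function that Lemma~\ref{lem:spread} assigns to $M_v$. For $s\in(\Lambda_{k+1},\Lambda_k]$ and an optimal allocation $y$ for level $d_k$,
\begin{align}
C(d_k)&\ge\sum_e\psi_e(y_e)+\sum_vg_v(s)\Bigl(D_v^k-\sum_{e\in v}y_e\Bigr)\nonumber\\
&\ge\sum_vg_v(s)D_v^k-\sum_e\int_0^{\bar p_e}\bigl(g_u(s)+g_{u'}(s)-\psi_e'(x)\bigr)^+dx .\label{eq:weak}
\end{align}
Integrate over this interval, which has length $\lambda_k$, and sum over $k$. By summation by parts and \eqref{eq:A}, a line $v$ contributes
\begin{equation*}
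\sum_k(D_v^k-D_v^{k-1})\int_0^{\Lambda_k}g_v\ \ge\ \beta\sum_k(D_v^k-D_v^{k-1})M_v^k=\beta\sum_k\mu_v^kD_v^k .
\end{equation*}
By \eqref{eq:B} with $w=\psi_e'(x)$, the amount subtracted for a cell $e$ is at most $\beta\int_0^{\bar p_e}\Pi_e(\psi_e'(x))\,dx$. Comparing with \eqref{eq:Gbound}, we obtain $\sum_k\lambda_kC(d_k)\ge\beta G(\mu)$. As $\mu$ was arbitrary, \eqref{eq:goal} follows.
\end{IEEEproof}

\section{Hard Edge-Types}\label{sec:lower}

The lower bounds are first proved for a covering problem with linear costs, and then transferred to edge-types.

\subsection{Patterns}

\begin{dfn}\label{dfn:pattern}
A \emph{pattern} with $K$ stages is a finite set $V$ in which each element $v$ has a stage $k(v)\in[K]$, a mass $m_v>0$ and a price $z_v>0$, and each unordered pair of distinct elements has a price $w_{uv}>0$. A \emph{cover for stage $k$} consists of nonnegative numbers $f_v$ and $f_{uv}$ such that
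\begin{equation}
f_v+\sum_{u\ne v}f_{uv}\ge m_v\qquad\text{whenever }k(v)\le k .
\end{equation}
Its cost is $\sum_vz_vf_v+\sum_{\{u,v\}}w_{uv}f_{uv}$, and the least cost is denoted by $c_k$. For positive weights $\lambda_1,\dots,\lambda_K$, let $N(\lambda)$ be the minimum of $\sum_k\lambda_k\,\mathrm{cost}(f^k)$ over sequences $f^1\le\dots\le f^K$ in which $f^k$ is a cover for stage $k$.
\end{dfn}

\begin{lem}\label{lem:realize}
If some pattern and some positive weights satisfy $N(\lambda)>\sum_k\lambda_k\alpha_kc_k$, then the factors $\alpha_1,\dots,\alpha_K$ fail on edge-types.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:realize}.
\end{IEEEproof}

Our patterns will have pair prices for which $N(\lambda)$ is easy to bound.

\begin{lem}\label{lem:cert}
Let $\Lambda_k=\sum_{j\ge k}\lambda_j$, and suppose that
\begin{equation}\label{eq:prices}
w_{uv}=\max\Bigl\{z_v,\ z_u+\frac{\Lambda_{k(v)}}{\Lambda_{k(u)}}z_v\Bigr\}\qquad\text{whenever }k(u)\le k(v).
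\end{equation}
Then $N(\lambda)\ge\sum_vm_vz_v\Lambda_{k(v)}$.
\end{lem}
\begin{IEEEproof}
Put $\pi_v=z_v\Lambda_{k(v)}$ and let $f^1\le\dots\le f^K$ be covers. Then
\begin{equation*}
\sum_v\pi_vm_v\le\sum_v\pi_vf_v^{k(v)}+\sum_{\{u,v\}}\bigl(\pi_uf_{uv}^{k(u)}+\pi_vf_{uv}^{k(v)}\bigr).
\end{equation*}
By monotonicity, $\pi_vf_v^{k(v)}\le z_v\sum_j\lambda_jf_v^j$. For a pair with $k=k(u)\le l=k(v)$, \eqref{eq:prices} gives $\pi_u+\pi_v\le w_{uv}\Lambda_k$ and $\pi_v\le w_{uv}\Lambda_l$. The term of this pair is therefore
\begin{equation*}
(\pi_u+\pi_v)f_{uv}^k+\pi_v(f_{uv}^l-f_{uv}^k)\le w_{uv}\bigl[(\Lambda_k-\Lambda_l)f_{uv}^k+\Lambda_lf_{uv}^l\bigr]\le w_{uv}\sum_j\lambda_jf_{uv}^j .
\end{equation*}
Adding these bounds proves the claim.
\end{IEEEproof}

\subsection{A Nearly Extremal Pattern}

In the next pattern, a cheap cover at any stage pairs the recent elements with the old ones by means of the map $\sigma$. The pairing changes from stage to stage, and nested covers cannot follow it.

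\begin{lem}\label{lem:hard}
For every $\alpha\in[1,\alpha^\star)$ there are a pattern and positive weights with $N(\lambda)>\alpha\sum_k\lambda_kc_k$.
\end{lem}
\begin{IEEEproof}
Fix $q\in(1,2]$ and positive integers $K,J$. Let $\nu$ be the measure $d\tau\,dz/z^2$ on $(0,\infty)^2$. The elements of $V$ are the boxes
\begin{equation*}
v=(q^{k-1},q^k]\times[q^j,q^{j+1}),\qquad1\le k\le K,\quad0\le j<J .
\end{equation*}
This box has stage $k$, price $z_v=q^j$ and mass $m_v=\nu(v)=(1-1/q)^2q^{k-j}$. Choose the weights so that $\Lambda_k=q^{-k}$ for $k\le K$, and define the pair prices by \eqref{eq:prices}. Lemma~\ref{lem:cert} gives
\begin{equation}\label{eq:Nlow}
N(\lambda)\ge KJ(1-1/q)^2 .
\end{equation}

Fix a stage $k$ and put $t=q^k$. The boxes to be covered form the set $\Omega=(1,t]\times[1,q^J)$. Define
\begin{equation*}
\Phi(\tau,z)=\bigl(t\,\sigma(\tau/t),\ \sigma'(\tau/t)\,z\bigr).
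\end{equation*}
This is a bijection from $(\kappa t,t]\times(0,\infty)$ onto $(0,\kappa t]\times(0,\infty)$. Its Jacobian is $\sigma'(\tau/t)^2$, so it preserves $\nu$. Let $S=(\kappa t,t]\times[1,2q^J)$. Since $\sigma'\in[1/2,1]$, the disjoint sets $S$ and $\Phi(S)$ together contain $\Omega$.

We assign each point $\omega=(\tau,z)\in S$, with image $\Phi(\omega)=(\tau',z')$, to a pair, to a single element, or to nothing.
\begin{itemize}
\item If both $\omega$ and $\Phi(\omega)$ lie in $\Omega$, assign $\omega$ to the pair of boxes $v\ni\omega$ and $u\ni\Phi(\omega)$. By \eqref{eq:sigmaprop}, $\tau'/\tau\le\kappa<1/q$, so $k(u)<k(v)$. Moreover $z_v\le z$, $z_u\le z'=(1-\tau'/\tau)z$ and $\Lambda_{k(v)}/\Lambda_{k(u)}\le q\tau'/\tau$. Hence $w_{uv}\le qz$.
\item If exactly one of the two points lies in $\Omega$, assign $\omega$ to the box of that point. Its price is at most $z$.
\item If neither lies in $\Omega$, assign $\omega$ to nothing.
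\end{itemize}
Let $f_{uv}$ and $f_v$ be the $\nu$-measures of the sets assigned to $\{u,v\}$ and to $v$. For each box $v\subseteq\Omega$,
\begin{equation*}
f_v+\sum_{u\neq v}f_{uv}=\nu(v\cap S)+\nu(v\cap\Phi(S))=m_v .
\end{equation*}
Thus $f$ is a cover for stage $k$, and
\begin{equation*}
c_k\le q\int_Sz\,d\nu=q\,\beta\,q^k\ln(2q^J).
\end{equation*}
Since $\sum_k\lambda_kq^k=(K-1)(1-1/q)+1$, we conclude from \eqref{eq:Nlow} that
\begin{equation}
\frac{N(\lambda)}{\sum_k\lambda_kc_k}\ge\frac{KJ(1-1/q)^2}{q\beta\,(J\ln q+\ln2)\,\bigl((K-1)(1-1/q)+1\bigr)} .
\end{equation}
As $K,J\to\infty$ the right side tends to $(1-1/q)/(\beta q\ln q)$. As $q\to1$ this tends to $1/\beta=\alpha^\star$.
\end{IEEEproof}

\section{Successive Refinement}\label{sec:main}

We can now state the main result.

\begin{thm}\label{thm:main}
Fix $\eps\in(0,1)$.
\begin{enumerate}
\item Let $n\ge n_0(\eps)$, and let $\m X$ be a graph on $[n]$ that has independent edges or is uniform over an edge-type class. For any levels $d_1>\dots>d_K$, and in particular for all $n+1$ possible levels, there is a progressive code with
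\begin{equation}
\frac{\ell_k}{n^2}\le\Bigl(1+\frac1{\sqrt2}\Bigr)R_n^{\m X}(d_k,\eps)+O\bigl(n^{-1/4}\log n\bigr)\qquad\text{for all }k .
\end{equation}
The implied constant depends only on $\eps$.
\item For every $\alpha\in[1,1+1/\sqrt2)$ there is a $K$ for which the factors $\alpha_1=\dots=\alpha_K=\alpha$ fail on edge-types.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
For the first part, apply Theorem~\ref{thm:coding} to the chain of Theorem~\ref{thm:chain}, and use \eqref{eq:single}. The second part follows from Lemmas~\ref{lem:hard} and~\ref{lem:realize}.
\end{IEEEproof}

With two levels, the loss can be moved from one level to the other, and the tradeoff has a closed form.

\begin{thm}\label{thm:two}
Let $K=2$, $\alpha_1\ge1$ and $1\le\alpha_2\le2$. If
\begin{equation}\label{eq:two}
4\alpha_1(\alpha_2-1)\ge\alpha_2^2 ,
\end{equation}
then the factors $\alpha_1,\alpha_2$ are attainable. Otherwise they fail on edge-types.
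\end{thm}
\begin{IEEEproof}
Assume \eqref{eq:two}, so that $\alpha_2>1$. By Theorem~\ref{thm:coding} and \eqref{eq:single}, it suffices to find a chain with costs at most $\alpha_1C_1$ and $\alpha_2C_2$, where $C_k=C(d_k)$. Let $y^1,y^2$ be optimal allocations for the two levels. Both $(y^1,\max\{y^1,y^2\})$ and $(y^2,y^2)$ are chains, and $\Psi(\max\{y^1,y^2\})\le C_1+C_2$. By convexity, their mixture with weights $\theta$ and $1-\theta$ has costs at most
\begin{equation*}
\theta C_1+(1-\theta)C_2\qquad\text{and}\qquad C_2+\theta C_1 .
\end{equation*}
If $C_1\le(\alpha_2-1)C_2$, take $\theta=1$. Otherwise put $x=C_2/C_1$ and take $\theta=(\alpha_2-1)x<1$. The second bound is then $\alpha_2C_2$, and the first is
\begin{equation*}
\bigl(\alpha_2x-(\alpha_2-1)x^2\bigr)C_1\le\frac{\alpha_2^2}{4(\alpha_2-1)}C_1\le\alpha_1C_1 .
\end{equation*}

Now assume that \eqref{eq:two} is false. Then $\alpha_2<2$, so $x=\alpha_2/(2\alpha_1)$ lies in $(0,1)$. Take the weights $\lambda=(x,1-x)$ and a pattern with two elements of mass $1$. The element $u$ has stage $1$ and price $x$, and the element $v$ has stage $2$ and price $1$. Formula \eqref{eq:prices} gives $w_{uv}=1$. Thus $c_1\le x$ and $c_2\le1$, while $N(\lambda)\ge1$ by Lemma~\ref{lem:cert}. Finally,
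\begin{equation*}
\sum_k\lambda_k\alpha_kc_k\le\alpha_1x^2+\alpha_2(1-x)=\alpha_2-\frac{\alpha_2^2}{4\alpha_1}<1 ,
\end{equation*}
and Lemma~\ref{lem:realize} applies.
\end{IEEEproof}

\begin{rem}
The least common factor in \eqref{eq:two} is $4/3$. If the coarse description must be optimal, the best guarantee at the fine level is $\alpha_2=2$. The same guarantee is obtained by discarding the coarse description and starting again. If the fine description must be optimal, no finite factor can be guaranteed at the coarse level.
\end{rem}

\section{Summary}\label{sec:summary}

Under local distortion, graphs with independent edges and uniform members of edge-type classes are in general not successively refinable. The worst-case loss is a factor of $4/3$ for two levels, and it tends to $1+1/\sqrt2$ as the number of levels grows. One map, given in \eqref{eq:sigma}, produces both the dual certificate and the nearly extremal sources.

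These are worst-case statements. The hard sources lose a number of bits proportional to $n^2$, but the constant of proportionality is very small, and the construction uses a restriction graph. We have not determined the worst case among unrestricted edge-types, or the exact factor for a fixed number $K\ge3$ of levels. We also have not treated the combinatorial rate-distortion function of~\cite{bs}, for which every member of a class must be covered.

\appendix

\subsection{Proof of Theorem~\ref{thm:coding}}\label{app:coding}

Let $P$ be the product law with the parameters of the source. By Theorem~\ref{thm:barvinok}, the law of either kind of source is $P$ conditioned on an event of probability at least $2^{-\gamma n\log n}$.

\emph{From codes to chains.} We use a change of measure, as in~\cite{tyagi}. Let $Q$ be the law of the source conditioned on the success of all decoders, and let $q_e$ be its edge probabilities. With $\Gamma=\gamma n\log n-\log(1-\eps)$,
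\begin{equation}\label{eq:div}
\Bigl(\sum_eH_b(q_e)-H(Q)\Bigr)+\sum_eD(q_e\|p_e)=D(Q\|P)\le\Gamma .
\end{equation}
Both terms on the left are nonnegative. By the inequalities of Pinsker and Cauchy--Schwarz, $\sum_e|q_e-p_e|\le n\sqrt\Gamma$.

Let $\xi_e^k$ be the least probability of error, under $Q$, in guessing cell $e$ from the first $\ell_k$ bits. It is nonincreasing in $k$ and at most $\min\{q_e,1-q_e\}$. Under $Q$ decoder $k$ always succeeds, so all line sums of $\xi^k$ are at most $d_kn$. Hence $y_e^k=(\bar p_e-\xi_e^k)^+$ defines a chain. By subadditivity of entropy, Fano's inequality and \eqref{eq:div},
\begin{equation*}
\ell_k\ge H(Q)-\sum_eH_b(\xi_e^k)\ge\sum_e\bigl(H_b(q_e)-H_b(\xi_e^k)\bigr)-\Gamma .
\end{equation*}
Also,
\begin{equation*}
\psi_e(y_e^k)=\bigl(H_b(p_e)-H_b(\xi_e^k)\bigr)^+\le H_b(q_e)-H_b(\xi_e^k)+|H_b(p_e)-H_b(q_e)| .
\end{equation*}
By \eqref{eq:cont}, for large $n$ we get $\Psi(y^k)\le\ell_k+\Gamma+n^2H_b(\sqrt\Gamma/n)=\ell_k+O((n\log n)^{3/2})$.

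\emph{From chains to codes, for independent edges.} The distortion does not change when both graphs are XORed with the same graph. We may therefore assume that $p_e=\bar p_e$ for all $e$.

We first reduce the number of levels and create some slack. Let $\eta=n^{-1/4}$ and group the levels according to the value of $\lfloor d_k/\eta\rfloor$. Let $b_1>\dots>b_J$ be the values that occur, so $J\le n^{1/4}+1$. Let $k_j$ be the first index in group $j$, and put
\begin{equation*}
x^0=p,\qquad x^j=\frac{(b_j-1)^+}{b_j+1}\,\bigl(p-y^{k_j}\bigr).
\end{equation*}
Then $x^0\ge x^1\ge\dots\ge x^J$. The line sums of $p-y^{k_j}$ are at most $(b_j+1)\eta n$. Hence the line sums of $x^j$ are at most $(b_j-1)^+\eta n$, and the entries of the two matrices differ by at most $2\eta n^2$ in total. By \eqref{eq:cont}, every $k$ in group $j$ satisfies
\begin{equation}\label{eq:group}
\sum_e\bigl(H_b(p_e)-H_b(x_e^j)\bigr)\le\Psi(y^{k_j})+n^2H_b(2\eta)\le\Psi(y^k)+n^2H_b(2\eta).
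\end{equation}

Next we build the usual cascade of binary symmetric channels~\cite{equitz}. Since $x_e^j\le x_e^{j-1}\le1/2$, there are independent random graphs $\m Z_1,\dots,\m Z_{J+1}$, each with independent edges, such that $\m Z_{j+1}\oplus\dots\oplus\m Z_{J+1}\sim\{x^j_e\}$ for $0\le j\le J$. Put
\begin{equation*}
\m Y_j=\m Z_1\oplus\dots\oplus\m Z_j,\qquad\m X=\m Y_{J+1},
\end{equation*}
with $\m Y_0$ empty. Then $\m X$ has law $P$, the sequence $\m Y_0,\dots,\m Y_J,\m X$ is a Markov chain, and $\m X\oplus\m Y_j\sim\{x_e^j\}$ is independent of $\m Y_j$. Define
\begin{equation*}
\imath_j=\log\frac{\Pr(\m X\mid\m Y_j)}{\Pr(\m X\mid\m Y_{j-1})}=\log\frac{\Pr(\m Y_j\mid\m X,\m Y_{j-1})}{\Pr(\m Y_j\mid\m Y_{j-1})} .
\end{equation*}
Its mean is $I_j=\sum_e(H_b(x_e^{j-1})-H_b(x_e^j))$. It is a sum of $n^2$ independent terms with uniformly bounded second moments, because $x\log^2x$ is bounded on $(0,1]$. Put $\theta_j=I_j+n^{3/2}$, and let $\m E$ be the event that
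\begin{equation*}
\imath_j\le\theta_j\quad\text{and}\quad d(\m X,\m Y_j)\le b_j\eta\qquad\text{for all }j .
\end{equation*}
If $b_j=0$ then $\m Y_j=\m X$. The inequalities of Chebyshev and Hoeffding therefore give
\begin{equation*}
\Pr(\m E)\ge1-O(J/n)-2nJe^{-2\sqrt n}=1-o(1).
\end{equation*}

The encoder produces $\m Y_1,\dots,\m Y_J$ in turn by rejection sampling; compare~\cite{harsha}. For each $j$ and each possible value of $\m Y_{j-1}$, draw a list of $L_j=2^{\lceil I_j+2n^{3/2}\rceil}$ independent candidates from $\Pr(\m Y_j=\cdot\mid\m Y_{j-1})$. The lists are known to the decoders. At step $j$ the encoder scans the relevant list. It accepts a candidate with probability $2^{\imath_j-\theta_j}$ if $\imath_j\le\theta_j$, and rejects it otherwise. It sends the index of the first accepted candidate, and declares a failure if there is none.

Each trial is accepted with probability at most $2^{-\theta_j}$. So a given graph $\m H$ with $\imath_j\le\theta_j$ is selected with probability at least
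\begin{equation*}
\Pr(\m Y_j=\m H\mid\m X,\m Y_{j-1})\,2^{-\theta_j}\sum_{r=0}^{L_j-1}(1-2^{-\theta_j})^r\ge(1-e^{-n})\Pr(\m Y_j=\m H\mid\m X,\m Y_{j-1}).
\end{equation*}
By the Markov property, the encoder produces an outcome in $\m E$ with probability at least $(1-e^{-n})^J\Pr(\m E)=1-o(1)$, uniformly in all the data. For $k$ in group $j$, decoder $k$ reads the first $j$ indices and outputs $\m Y_j$. On $\m E$ its distortion is at most $b_j\eta\le d_k$. By \eqref{eq:group}, the number of bits that it reads is at most
\begin{equation*}
\Psi(y^k)+n^2H_b(2\eta)+J(2n^{3/2}+1)=\Psi(y^k)+O(n^{7/4}\log n).
\end{equation*}

\emph{From chains to codes, for edge-type classes.} By Theorems~\ref{thm:barvinok} and~\ref{thm:marton}, the source $\m X$ can be coupled with $\m F_T$ so that $\m D=\m X\oplus\m F_T$ has $O(n^{3/2}\sqrt{\log n})$ edges in expectation. Thus $\m D$ has at most $n^{7/4}$ edges with probability $1-o(1)$. The encoder samples $\m F_T$ from this coupling, writes $\m D$ in a header of fixed length $O(n^{7/4}\log n)$, and encodes $\m F_T$ as above. Each decoder XORs its output with $\m D$.

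In both cases the failure probability is below $\eps$ for $n\ge n_0(\eps)$. Fixing a best realization of all the auxiliary randomness gives a deterministic code. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:realize}}\label{app:realize}

The quantities $N(\lambda)$ and $c_k$ are nondecreasing and homogeneous of degree one in the prices, and likewise in the masses. After scaling by a large factor and rounding up, we may thus assume that all prices and masses are positive integers, with the strict inequality intact. Let $w^*$ be the largest price, $m^*$ the largest mass, and $t_0=|V|m^*$.

We will choose large integers $A,B,L$, then a small rational $\rho>0$, and finally let an integer $s$ grow. A price $w$ will be represented by cells of probability $1/(1+2^{Lw})$. In a maximum entropy random graph the exponent must be a sum of two vertex potentials. To arrange this, we take many copies of each element, with shifted potentials.

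\emph{The edge-type.} For each $v\in V$ and each integer $a\in[-A,A]$, take a set $U_{v,a}$ of $m_vB^{k(v)}s$ vertices with potential $a$. Take also a set $U'_{v,a}$ of twice as many vertices, with potential $z_v-a$. The total number $n$ of vertices is a constant multiple of $s$. The restriction graph $\m W$ is symmetric, and is a union of biregular bipartite graphs of two kinds:
\begin{itemize}
\item a \emph{pair block} between $U_{u,a}$ and $U_{v,b}$, whenever $u\ne v$ and $a+b=w_{uv}$;
\item a \emph{private block} between $U_{v,a}$ and $U'_{v,a}$.
\end{itemize}
Writing $\vartheta_i$ for the potential of vertex $i$, let
\begin{equation}\label{eq:pij}
p_{ij}=\frac1{1+2^{L(\vartheta_i+\vartheta_j)}}\ \text{ on }\m W,\qquad p_{ij}=0\ \text{ elsewhere}.
\end{equation}
On $\m W$ the sum $\vartheta_i+\vartheta_j$ is the price of the block, namely $w_{uv}$ or $z_v$. In particular $\bar p=p$.

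Choose the density of each pair block so that its expected number of edges in each direction is $\rho s^2m^*$. A vertex of $U_{v,a}$ lies in at most $|V|-1$ pair blocks, and each adds at most $\rho sm^*$ to its expected out-degree. Choose the density of the private block so that the expected out-degree, and hence also the expected in-degree, of each vertex of $U_{v,a}$ is exactly
\begin{equation}\label{eq:deg}
\rho s\bigl(t_0+B^{-k(v)}\bigr).
\end{equation}
The private block supplies at least $\rho sB^{-k(v)}$ of this degree. It therefore has at least $\rho s^2m_v$ expected edges in each direction.

All these densities are $\rho$ times positive rational constants, so they lie in $(0,1)$ for small $\rho$. A biregular graph of a given rational density exists whenever the denominator divides the sizes of both sides, by blowing up a circulant. We let $s$ run over the multiples of an integer that ensures this and also makes all expected degrees integers.

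Let $\br,\bc$ be the expected degrees and put $T_n=(\br,\bc,\m W)$. The class of $T_n$ is non-empty, by integrality of flows. On $\m W$, the gradient of $\sum H_b(p_{ij})$ at the point \eqref{eq:pij} has entries $L(\vartheta_i+\vartheta_j)$. It is orthogonal to every matrix supported on $\m W$ with zero line sums. By concavity, $\m F_{T_n}\sim\{p_{ij}\}$.

\emph{The levels.} Define $d_k$ by
\begin{equation*}
d_kn=\rho s\bigl(t_0+B^{-k-1}\bigr).
\end{equation*}
These levels decrease with $k$, do not depend on $s$, and lie in $(0,1)$ for small $\rho$. Recall that the demand of a line is the amount by which its sum of $\bar p$ exceeds $d_kn$. A vertex of $U'_{v,a}$ has expected degree at most $\rho s(t_0+1)/2\le d_kn$, so its lines have no demand. By \eqref{eq:deg}, the lines of $U_{v,a}$ have no demand if $k(v)>k$. If $k(v)\le k$, the rows of $U_{v,a}$ have equal demands, whose total lies between $(1-1/B)\rho s^2m_v$ and $\rho s^2m_v$. The same holds for the columns.

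For a cell $e$ in a block of price $w$, concavity of $H_b$ gives $xH_b'(p_e)\le\psi_e(x)\le xH_b(p_e)/p_e$. Here $H_b'(p_e)=Lw$, and $H_b(p_e)/p_e\le\log(1/p_e)+1/\ln2\le Lw+3$. Hence
\begin{equation}\label{eq:linear}
Lw\,x\le\psi_e(x)\le(L+3)w\,x .
\end{equation}
Put $\Theta=2(2A+1)\rho s^2$, which is a constant multiple of $n^2$.

\emph{Every chain is expensive.} Given a chain, let $f_{uv}^k$ be the sum of $y^k$ over all pair blocks of $\{u,v\}$, in both directions. Define $f_v^k$ in the same way from the private blocks of $v$. Add the constraints of all rows and all columns of $\bigcup_aU_{v,a}$. Each relevant cell is counted once, so
\begin{equation*}
f_v^k+\sum_{u\ne v}f_{uv}^k\ge(1-1/B)\,\Theta\,m_v\qquad\text{whenever }k(v)\le k .
\end{equation*}
After division by $(1-1/B)\Theta$, the $f^k$ are nested covers of the pattern. By \eqref{eq:linear},
\begin{equation}\label{eq:chainlow}
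\sum_k\lambda_k\Psi(y^k)\ge L(1-1/B)\,\Theta\,N(\lambda).
\end{equation}

\emph{Every single level is cheap.} Let $f$ be an optimal cover for stage $k$. By optimality, $f_{uv}\le m^*$ and $f_v\le m_v$. Spread the amount $\rho s^2f_{uv}$ evenly over each direction of each pair block of $\{u,v\}$. Over each direction of the private block of $U_{v,a}$, spread $\rho s^2f_v$ if $a\ge w^*-A$, and $\rho s^2m_v$ otherwise. These amounts do not exceed the expected numbers of edges in the blocks, so $y_e\le p_e$ in every cell.

If $a\ge w^*-A$, then $w_{uv}-a\in[-A,A]$ for every $u\ne v$, so $U_{v,a}$ has a pair block for every such $u$. For the at most $w^*$ other values of $a$, the private block alone meets the demand. By biregularity, all line constraints hold. By \eqref{eq:linear},
\begin{equation}\label{eq:singleup}
C(d_k)\le(L+3)\,\Theta\Bigl(c_k+\frac{w^*}{2A+1}\sum_vz_vm_v\Bigr).
\end{equation}

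\emph{Conclusion.} Since $N(\lambda)>\sum_k\lambda_k\alpha_kc_k$, we can choose $A,B,L$ so large that \eqref{eq:chainlow} and \eqref{eq:singleup} give
\begin{equation*}
\sum_k\lambda_k\bigl(\Psi(y^k)-\alpha_kC(d_k)\bigr)\ge\delta'n^2
\end{equation*}
for every chain, with $\delta'>0$ independent of $s$. Both sources associated with $T_n$ have the parameters \eqref{eq:pij}. By Theorem~\ref{thm:coding} and \eqref{eq:single}, every progressive code for either of them satisfies
\begin{equation*}
\sum_k\lambda_k\bigl(\ell_k/n^2-\alpha_kR_n^{\m X}(d_k,\eps)\bigr)\ge\delta'-o(1).
\end{equation*}
For large $s$, one of the brackets is at least $\delta=\delta'/(2\sum_k\lambda_k)$. \hfill$\blacksquare$

\subsection{Table of Notations}
\begin{center}
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\ \hline\hline
$d_k$, $\ell_k$ & distortion level and prefix length at stage $k$ (Def.~\ref{dfn:code})\\
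$\bar p_e$ & $\min\{p_e,1-p_e\}$\\
$y$, $\Psi(y)$, $C(d)$ & an allocation, its cost, and the least cost at level $d$ (Def.~\ref{dfn:alloc})\\
$\kappa$, $\beta$, $\alpha^\star$ & $\sqrt2-1$, \ $2-\sqrt2$, \ $1+1/\sqrt2$\\
$\sigma$, $\phi$ & the map \eqref{eq:sigma} and the function of Lemma~\ref{lem:phi}\\
$\lambda_k$, $\Lambda_k$ & weights of the stages and their tail sums\\
$m_v$, $z_v$, $w_{uv}$ & masses and prices of a pattern (Def.~\ref{dfn:pattern})\\
$c_k$, $N(\lambda)$ & least cost of one cover, and of nested covers (Def.~\ref{dfn:pattern})\\ \hline
\end{tabular}
\end{center}

\end{document}
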